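# A Gaussian Comparison Approach for Matrix Gamma Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the quantile transformation which turns a normal variable into a gamma variable still gives a valid bound when applied to a random matrix. A $p\times p$ Wishart matrix with $\nu\ge p+1$ degrees of freedom can be coupled with one Gaussian symmetric matrix so that it lies, in the positive semidefinite order, between the chi-square quantile transforms of that matrix with $\nu-p+1$ and $\nu$ degrees of freedom. Neither number can be improved. The comparison is monotone in $\nu$ and extends to the $\beta$-Laguerre ensembles for every $\beta>0$. As an application, we determine the optimal constants in Chen's likelihood ratio inequalities for the matrix gamma distribution. For the upper tail, the constant is the probability that a Gaussian symmetric matrix is positive definite.

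## 1 Introduction

A basic problem of multivariate statistics is to bound the probability that a sample covariance matrix is too large, or too small, in every direction. Let $\mathcal X_1,\dots,\mathcal X_n$ be independent $p\times p$ matrix gamma variables with shape $\alpha>\frac{p-1}2$ and mean $\mu$. Their common density on the positive definite matrices is proportional to $|x|^{\alpha-(p+1)/2}\exp(-\alpha\,\mathrm{tr}(\mu^{-1}x))$. Using likelihood ratios, Chen [6, Theorem 13] proved that their average satisfies
$$\Pr\{\overline{\mathcal X}_n\succ z\}\le \mathscr M(z):=\Big[\,|\mu^{-1}z|\,e^{\,p-\mathrm{tr}(\mu^{-1}z)}\Big]^{n\alpha}\qquad\text{for } z\succ\mu, \tag{1}$$
and that $\Pr\{\overline{\mathcal X}_n\prec z\}$ has the same bound for $z\prec\mu$. For $p=1$ he gained a further factor $\frac12+\varDelta$, where $\varDelta$ is a Berry–Esseen error [6, Theorem 9]. We ask what replaces $\frac12$ for matrices. More generally, does the matrix gamma distribution obey a Gaussian comparison with no error term?

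The closest earlier results are of four kinds.

**Scalar comparisons.** The signed root of the log-likelihood ratio of a gamma variable is stochastically smaller than a standard normal variable, and increases stochastically with the shape [11, Theorems 4 and 5]. See [23] for the binomial distribution and [17] for related monotonicity results.

**Gaussian approximation.** A normalized Wishart matrix with $\nu$ degrees of freedom is close in total variation to the Gaussian orthogonal ensemble (GOE) when $\nu\gg p^3$, and not otherwise [5, 12, 18].

**Eigenvalue tails.** There are finite-sample bounds for the extreme eigenvalues [15], and Gaussian comparisons for them with additive errors [19]. The logarithmic asymptotics of events such as that in (1), with $z$ proportional to $\mu$, can be computed by Coulomb gas methods [7, 21].

**Stochastic orders.** Baslingker [4] orders the largest eigenvalues within the Hermite family and within the Laguerre family as $\beta$ varies. Monotonicity for noncentral Wishart eigenvalues is treated in [22].

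These results leave two gaps. First, the constant we seek is exponentially small in $p^2$, so it is lost in any approximation with an ordinary additive error. Second, to our knowledge none of them orders the whole Wishart spectrum against the whole Gaussian spectrum.

In this paper we establish such an order. Let $S$ be a standard Wishart matrix with $\nu\ge p+1$ degrees of freedom, and let $q_k$ be the increasing function that carries the standard normal law to $\chi^2_k$. We construct a GOE matrix $G$, commuting with $S$, such that almost surely
$$q_{\nu-p+1}(G)\preceq S\preceq q_\nu(G),\qquad \big\|S^{1/2}-q_\nu(G)^{1/2}\big\|\le\sqrt{\nu-2}-\sqrt{\nu-p-1}. \tag{2}$$
This is a matrix counterpart of the scalar quantile coupling. The function in the upper bound does not depend on $p$, and both numbers of degrees of freedom are optimal for every $p$. Each one-sided bound can also be achieved separately for every real $\nu>p-1$. We deduce that (1) holds with the additional factor $\Pr\{G\succ0\}$, and with no smaller factor depending only on $p$.

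The lower bound in (2), taken alone, follows from a monotone likelihood ratio argument. That argument fails for the upper bound. We therefore let the shape increase continuously and move the eigenvalues along with it, so that each eigenvalue travels at least as fast as a scalar gamma quantile at the same position. The estimate of the velocity comes from Jensen's inequality and the positivity of nonsymmetric Jack polynomials.

Section 2 states the velocity estimate. Section 3 treats the scalar gamma distribution. Section 4 contains the comparison theorems and the optimal constants, and Section 5 concludes. The longer proofs are in the appendices.

We write $F_b$ for the distribution function of the gamma law with shape $b>0$ and unit scale, and $\Phi$ for that of the standard normal law. Put
$$N_b=\Phi^{-1}\circ F_b,\qquad Q_b=N_b^{-1},$$
so that $q_k=2Q_{k/2}$. Scalar functions act on vectors coordinatewise and on symmetric matrices through their eigenvalues. The relations $A\preceq B$ and $A\prec B$ mean that $B-A$ is positive semidefinite and positive definite, respectively. A function is *operator monotone* if it preserves $\preceq$ in every dimension. The determinant is $|\cdot|$ and the operator norm is $\|\cdot\|$. A GOE matrix $G$ is real symmetric with density proportional to $\exp(-\frac12\mathrm{tr}\,G^2)$. For random vectors, $X\le_{\rm st}Y$ means that $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for all bounded, coordinatewise nondecreasing $\phi$. By Strassen's theorem, this holds exactly when some coupling has $X_i\le Y_i$ for all $i$.

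## 2 Transport in the Shape Parameter

Fix an integer $p\ge1$ and a real number $\theta>0$, and put $\delta=\theta(p-1)$. For $\alpha>\delta$, let $X^{(\alpha)}$ have density
$$\pi_\alpha(x)\propto\prod_{i<j}(x_i-x_j)^{2\theta}\prod_i x_i^{\alpha-\delta-1}e^{-x_i}\quad\text{on }\ \mathscr C=\{x_1>\dots>x_p>0\}.$$
Let $Y$ have density proportional to $\prod_{i<j}(y_i-y_j)^{2\theta}\prod_ie^{-y_i^2/2}$ on $\{y_1>\dots>y_p\}$. These are the Laguerre and Hermite ensembles with $\beta=2\theta$. Real, complex and quaternion matrices correspond to $\theta=\frac12,1,2$.

For $b,x>0$ and $t\ge0$, define
$$h_b(t)=e^{-t}\sum_{k=0}^\infty\frac{t^k}{k!\,(k+b)},\qquad v_b(x)=\int_0^\infty\frac{x}{x+t}\,h_b(t)\,dt. \tag{3}$$
Since $h_b(t)\le\max\{1,1/b\}(1-e^{-t})/t$, both $v_b(x)$ and $\partial_xv_b(x)$ are finite and continuous in $(b,x)$. If $K$ is Poisson with mean $t$, then $h_b(t)=\mathbb E\frac1{K+b}$ and $t\,h_{b+1}(t)=\mathbb E\frac K{K+b}$. Jensen's inequality gives
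$$h_{b+1}(t)\le\frac1{t+b}\le h_b(t). \tag{4}$$

Our method rests on the next theorem.

**Theorem 1.** *There is a Borel map $V:(\delta,\infty)\times\mathscr C\to[0,\infty]^p$ with these properties.*

*(I): $\mathbb E\sum_iV_i(\alpha,X^{(\alpha)})=p$, and for every bounded $\phi\in C^1(\mathbb R^p)$ with bounded gradient,*
$$\frac d{d\alpha}\mathbb E\,\phi(X^{(\alpha)})=\mathbb E\sum_iV_i(\alpha,X^{(\alpha)})\,\partial_i\phi(X^{(\alpha)}). \tag{5}$$

*(II): $V_i(\alpha,x)\ge v_\alpha(x_i)$ for all $i$, with equality if $p=1$.*

*(III): $V_i(\alpha,x)\le v_{\alpha-\delta}(x_i)$ for all $i$, provided that $\alpha\ge\delta+1$.*

The proof occupies Appendix A. The construction was suggested by the semigroup solution of the Stein equation for the Wishart diffusion (see [2]), applied to the log-determinant, and by Muirhead's differential equations for ${}_1F_1$ of matrix argument [16]. The proof uses neither.

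## 3 Univariate Inequalities

For $p=1$, identity (5) says that
$$\partial_bF_b(x)=-v_b(x)F_b'(x),\qquad\text{or equivalently}\qquad\partial_bQ_b(y)=v_b(Q_b(y)). \tag{6}$$
Thus $v_b$ is the velocity of a gamma quantile. Define the signed root of the log-likelihood ratio by
$$r_b(x)=\mathrm{sgn}(x-b)\sqrt{2\big(x-b-b\ln(x/b)\big)}.$$

**Theorem 2.** *Let $0<b\le c$.*

*(I): The functions $Q_c\circ N_b$ and $N_b$ are operator monotone and concave on $(0,\infty)$.*

*(II): If $b\ge1$, then $0\le\sqrt{Q_c(y)}-\sqrt{Q_b(y)}\le\sqrt{c-1}-\sqrt{b-1}$ for all real $y$.*

*(III): $N_{b+1}\le r_b\le N_b$. Moreover, $N_b(b)$ is nonincreasing in $b$ and tends to $0$ as $b\to\infty$.*

Appendix B contains the proof. The concavity in (I) is due to van Zwet [20]. Assertion (III) is essentially known [11, 17], and we include it because it follows quickly from (4).

## 4 Multivariate Inequalities

### 4.1 Laguerre Ensembles

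The normal scores of the Laguerre ensemble approach the Hermite ensemble monotonically from both sides.

**Theorem 3.** *Let $\theta>0$ and $\alpha>\delta$.*

*(I): For every $\gamma>\alpha$,*
$$N_\alpha(X^{(\alpha)})\le_{\rm st}N_\gamma(X^{(\gamma)})\le_{\rm st}Y\le_{\rm st}N_{\gamma-\delta}(X^{(\gamma)})\le_{\rm st}N_{\alpha-\delta}(X^{(\alpha)}).$$

*(II): If $\alpha\ge\delta+1$, there is a coupling under which, almost surely,*
$$Q_{\alpha-\delta}(Y_i)\le X_i^{(\alpha)}\le Q_\alpha(Y_i),\qquad i=1,\dots,p.$$

*(III): $X^{(\alpha)}\le_{\rm st}Q_b(Y)$ if and only if $b\ge\alpha$. Likewise, $Q_b(Y)\le_{\rm st}X^{(\alpha)}$ if and only if $b\le\alpha-\delta$.*

The proof is in Appendix C.

To see why a monotone likelihood ratio does not give the first inequality in (I), take $p=2$ and $H=Q_\gamma\circ N_\alpha$. The likelihood ratio of $H^{-1}(X^{(\gamma)})$ to $X^{(\alpha)}$ is proportional to
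$$\Big[\frac{H(x_1)-H(x_2)}{x_1-x_2}\Big]^{2\theta}\Big[\frac{x_1x_2}{H(x_1)H(x_2)}\Big]^{\theta}.$$
The argument would require this to increase in $x_1$. As $x_2\to0$, however, its dependence on $x_1$ becomes $[H(x_1)/x_1]^\theta$, which decreases.

### 4.2 Matrix Gamma Distribution

For the rest of Section 4, take $\theta=\frac12$, so that $\delta=\frac{p-1}2$. Let $W_\alpha$ have density proportional to $|x|^{\alpha-(p+1)/2}e^{-\mathrm{tr}\,x}$ on the positive definite matrices.

**Theorem 4.** *Let $\alpha>\delta$.*

*(I): There is a coupling with $W_\alpha\preceq Q_\alpha(G)$, and a coupling with $Q_{\alpha-\delta}(G)\preceq W_\alpha$. In each, $W_\alpha$ and $G$ commute. If $\alpha\ge\delta+1$, one coupling achieves both inequalities, and under it*
$$\big\|W_\alpha^{1/2}-Q_\alpha(G)^{1/2}\big\|\le\sqrt{\alpha-1}-\sqrt{\alpha-\delta-1}\quad\text{almost surely.}$$

*(II): For every positive definite matrix $z$,*
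$$\Pr\{W_\alpha\succ z\}\le\Pr\{G\succ N_\alpha(z)\}\le\Pr\{G\succ r_\alpha(z)\},$$
$$\Pr\{W_\alpha\prec z\}\le\Pr\{G\prec N_{\alpha-\delta}(z)\}.$$

To prove (I), recall that $W_\alpha$ and $G$ are orthogonally invariant, with spectra distributed as $X^{(\alpha)}$ and $Y$. Couple the spectra by Theorem 3, take an independent Haar orthogonal matrix $O$, and set $W_\alpha=O\,\mathrm{diag}(X^{(\alpha)})O^\top$ and $G=O\,\mathrm{diag}(Y)O^\top$. The norm bound follows from Theorem 2(II). Taking $S=2W_{\nu/2}$ gives (2).

To prove (II), use the first coupling. If $W_\alpha\succ z$, then $G\succeq N_\alpha(W_\alpha)\succeq N_\alpha(z)$ by Theorem 2(I), while $N_\alpha(z)\succeq r_\alpha(z)$ by Theorem 2(III). Since $G$ has a density, $\succeq$ may be replaced by $\succ$ inside the probabilities. The lower tail is handled in the same way with the second coupling.

### 4.3 Optimal Constants in the Likelihood Ratio Bounds

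Return to the setting of (1). Put $m=n\alpha$ and
$$c^+(m)=\Pr\{W_m\succ mI\},\qquad c^-(m)=\Pr\{W_m\prec mI\}.$$
The density of $\overline{\mathcal X}_n$ under mean $\mu$, divided by its density under mean $z$, equals
$$\mathscr M(z)\exp\big(-m\,\mathrm{tr}[(\mu^{-1}-z^{-1})(x-z)]\big).$$
This is at most $\mathscr M(z)$ if $x\succ z\succeq\mu$ or $x\prec z\preceq\mu$. Under mean $z$, the matrix $mz^{-1/2}\overline{\mathcal X}_nz^{-1/2}$ is distributed as $W_m$. Hence, as in [6, Theorem 2],
$$\begin{aligned}\Pr\{\overline{\mathcal X}_n\succ z\}&\le c^+(m)\,\mathscr M(z)&&\text{for }z\succeq\mu,\\ \Pr\{\overline{\mathcal X}_n\prec z\}&\le c^-(m)\,\mathscr M(z)&&\text{for }0\prec z\preceq\mu,\end{aligned} \tag{7}$$
with equality at $z=\mu$. The problem is thus to control $c^\pm(m)$.

Define $\kappa_p=\Pr\{G\succ0\}$. For $p\ge2$, define $\kappa_p'=\Pr\{\|Z\|^2<p-1\}$, where $Z$ is a $p\times(p-1)$ matrix of independent standard normal variables.

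**Theorem 5.** *(I): On $(\delta,\infty)$, the function $c^+$ is nondecreasing and $c^-$ is nonincreasing. Both tend to $\kappa_p$ as $m\to\infty$.*

*(II): For all $n$, $\alpha$ and $\mu$,*
$$\begin{aligned}\Pr\{\overline{\mathcal X}_n\succ z\}&\le\kappa_p\,\mathscr M(z)&&\text{for }z\succeq\mu,\\ \Pr\{\overline{\mathcal X}_n\prec z\}&\le\kappa_p'\,\mathscr M(z)&&\text{for }0\prec z\preceq\mu\text{ and }p\ge2.\end{aligned}$$
*Neither constant can be replaced by a smaller one depending only on $p$.*

*(III): If $m>\delta+1$ and $\varepsilon=(\delta+1)/\sqrt{m-\delta-1}$, then*
$$\Pr\{G\succ\varepsilon I\}\le c^+(m)\le\kappa_p\le c^-(m)\le\Pr\{G\succ-\varepsilon I\}.$$

The proof is in Appendix D. It shows more generally that the number of eigenvalues of $W_m$ exceeding $m$ increases stochastically with $m$.

The first values of the upper constant are $\kappa_1=\frac12$, $\kappa_2=\frac{2-\sqrt2}4$ and $\kappa_3=\frac{\pi-2\sqrt2}{4\pi}<0.025$; see [8]. Thus (1) improves by a factor of more than $40$ already for $p=3$. For large $p$, the calculations of [7] and [21] give $\ln\kappa_p\sim-\frac{\ln3}4p^2$ and $\ln\kappa_p'\sim-(\ln2-\frac{33}{64})p^2$. We quote these values only to indicate the size of the gain.

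## 5 Conclusion

The matrix gamma distribution is enclosed between two scalar quantile transforms of the GOE, with optimal shapes. The enclosure yields tail bounds for arbitrary matrix thresholds and the best constants in the likelihood ratio inequalities.

Two limitations remain. For $\delta<\alpha<\delta+1$, we obtain the two sides of the enclosure under separate couplings only. When $p$ is proportional to $\alpha$, the two sides differ at leading order, so they do not replace edge estimates such as those of [15].

## Appendix A. Proof of Theorem 1

Write $a=\alpha-\delta>0$ and $\mathcal E(x)=\exp(x_1+\dots+x_p)$. For a power series $u$ and a multi-index $k$, let $u[k]$ be the coefficient of $x^k/k!$, and let $|k|=\sum_ik_i$. Let $\sigma_{ij}$ exchange the variables $x_i$ and $x_j$. The Dunkl operators
$$T_i=\partial_i+\theta\sum_{j\ne i}\frac{1-\sigma_{ij}}{x_i-x_j}$$
act on power series term by term. They commute with one another [9], and permuting the variables permutes them. Regarding $x_i$ as a multiplication operator, a direct calculation gives
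$$T_jx_i=x_iT_j-\theta\sigma_{ij}\quad(i\ne j),\qquad T_ix_i=x_i\partial_i+1+\delta+\theta\sum_{j\ne i}\frac{x_j}{x_i-x_j}(1-\sigma_{ij}). \tag{8}$$

The first lemma collects published facts about the nonsymmetric Jack polynomials $E_\eta$ with parameter $1/\theta$. They are indexed by multi-indices $\eta$.

**Lemma 1.** *(i) The $E_\eta$ with $|\eta|=d$ form a basis of the homogeneous polynomials of degree $d$. They satisfy $T_1x_1E_\eta=\lambda_\eta E_\eta$ and $x_pT_pE_\eta=\lambda'_\eta E_\eta$, where*
$$\lambda_\eta=\eta_1+1+\theta\,\#\{j>1:\eta_j\le\eta_1\}\ge1,\qquad\lambda'_\eta=\eta_p+\theta\,\#\{j<p:\eta_j<\eta_p\}\ge0.$$

*(ii) Every $E_\eta$ has nonnegative coefficients.*

*(iii) $\mathcal E=\sum_\eta c_\eta E_\eta$ with all $c_\eta>0$.*

Part (i) is [3, (1.2)–(1.4), (3.2), (3.3)]. In terms of the Cherednik operators $\xi_i$ used there, $T_1x_1=\theta\xi_1+1+\delta$ and $x_pT_p=\theta\xi_p+\delta$. Part (ii) is the theorem of Knop and Sahi [14, Theorem 4.11]. Part (iii) follows from the expansion of $\prod_i(1-x_i)^{-r}$ in [3, (2.13)] on replacing $x$ by $x/r$ and letting $r\to\infty$. See also [10, Chapter 12].

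The operator $U_i=T_ix_i+a-1$ preserves degree. By Lemma 1 and symmetry, its eigenvalues are at least $a$. We may therefore define power series
$$u_i=U_i^{-1}\mathcal E.$$
By uniqueness, $\sigma_{ij}u_i=u_j$.

**Lemma 2.** *For all $i$ and $k$, $\ \frac1{k_i+\alpha}\le u_i[k]\le\frac1a$. If $a\ge1$, then also $u_i[k]\le\frac1{k_i+a}$.*

**Proof.** By symmetry, it suffices to prove each inequality for one value of $i$. Fix $k$ and put $w_\eta=c_\eta E_\eta[k]$. These numbers are nonnegative and sum to $\mathcal E[k]=1$. Since $T_1x_1\mathcal E=(x_1+1+\delta)\mathcal E$ and $x_pT_p\mathcal E=x_p\mathcal E$, we have
$$\sum_\eta w_\eta\lambda_\eta=k_1+1+\delta,\qquad\sum_\eta w_\eta\lambda'_\eta=k_p.$$
Now
$$u_1[k]=\sum_\eta\frac{w_\eta}{\lambda_\eta+a-1}. \tag{9}$$
This is at most $1/a$. By Jensen's inequality it is at least $1/(k_1+\delta+a)=1/(k_1+\alpha)$.

Next let $a>1$. We have
$$(x_pT_p+a-1)(\mathcal E-x_pu_p)=(x_p+a-1)\mathcal E-x_pU_pu_p=(a-1)\mathcal E.$$
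Let $e_p$ be the last unit vector. For $k_p\ge1$, Jensen's inequality gives
$$1-k_p\,u_p[k-e_p]=\sum_\eta w_\eta\frac{a-1}{\lambda'_\eta+a-1}\ge\frac{a-1}{k_p+a-1}.$$
Thus $u_p[k-e_p]\le1/(k_p-1+a)$, as claimed. The case $a=1$ follows because (9) is continuous in $a$. $\square$

The series $u_i$ therefore converge everywhere. Put $f_i=u_i/\mathcal E$. On $[0,\infty)^p$, the value $f_i(x)$ is the mean of $u_i[K]$, where the $K_j$ are independent Poisson variables with means $x_j$. Hence $f_i$ and its first derivatives are bounded there by $1/a$, and
$$f_i(x)\ge h_\alpha(x_i),\qquad\text{while}\qquad f_i(x)\le h_a(x_i)\ \text{ if }a\ge1. \tag{10}$$
By (8), at points with distinct coordinates the equation $U_iu_i=\mathcal E$ reads
$$x_i\partial_if_i+(\alpha+x_i)f_i+\theta\sum_{j\ne i}\frac{x_j(f_i-f_j)}{x_i-x_j}=1. \tag{11}$$

**Lemma 3.** *There is a smooth function $L$ on $\mathbb R^p$ with $L(0)=0$ and $\partial_iL=f_i$ for all $i$.*

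**Proof.** Fix $i\ne j$, and write $\sigma=\sigma_{ij}$ and $g=T_ju_i-u_i$. Since $u_i$ is symmetric in the variables other than $x_i$,
$$T_ju_i=\partial_ju_i-\theta\,\frac{u_i-u_j}{x_i-x_j}.$$
The last term is invariant under $\sigma$, so $g-\sigma g=\mathcal E\,(\partial_jf_i-\partial_if_j)$. It suffices to show that $g=\sigma g$.

By (8), $T_jU_i=(U_i-\theta\sigma)T_j$. Therefore
$$(U_i-\theta\sigma)g=T_j\mathcal E-\mathcal E+\theta u_j=\theta u_j.$$
Hence $Mg=\theta\mathcal E$, where $M=U_j(U_i-\theta\sigma)$. Again by (8), $T_jx_jT_ix_i=T_iT_jx_ix_j+\theta T_jx_j\sigma$, and so
$$M=T_iT_jx_ix_j+(a-1)(T_ix_i+T_jx_j-\theta\sigma)+(a-1)^2.$$
This operator preserves degree and commutes with $\sigma$. Consequently $M(g-\sigma g)=0$.

On the homogeneous polynomials of any fixed degree, $M$ is invertible for all large $a$. Thus each coefficient of $g-\sigma g$ vanishes for large $a$. By (9), these coefficients are rational in $a$ with no poles in $a>0$. They therefore vanish for every $a>0$. $\square$

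From here on, write $X=X^{(\alpha)}$ and $D_s(x)=\frac d{ds}L(sx)=\sum_ix_if_i(sx)$.

**Lemma 4.** *For $s>0$ and $\phi$ as in Theorem 1,*
$$\mathbb E\,D_s(X)=\frac p{1+s},\qquad\mathbb E\sum_i\frac{X_if_i(sX)}{1+s}\,\partial_i\phi(X)=\mathrm{Cov}\big(\phi(X),D_s(X)\big).$$

**Proof.** Put $y=sx$ and evaluate all $f_i$ and $\partial_if_i$ at $y$. Differentiating the density gives
$$\frac1{\pi_\alpha(x)}\sum_i\frac{\partial}{\partial x_i}\big[x_if_i(sx)\pi_\alpha(x)\big]=\sum_i\Big[y_i\partial_if_i+(\alpha-x_i)f_i+\theta\sum_{j\ne i}\frac{y_i+y_j}{y_i-y_j}f_i\Big].$$
Pairing $(i,j)$ with $(j,i)$ shows that
$$\sum_{i\ne j}\frac{y_i+y_j}{y_i-y_j}f_i=\sum_{i\ne j}\frac{y_j(f_i-f_j)}{y_i-y_j}.$$
By (11), the first display therefore equals $p-\sum_i(x_i+y_i)f_i=p-(1+s)D_s(x)$.

Multiply by $\phi\pi_\alpha$ and integrate by parts in each $x_i$. There are no boundary terms, since $x_i\pi_\alpha(x)$ vanishes at both ends of the range of $x_i$ when the other coordinates are fixed. All terms are integrable. Indeed, $f_i$ and $\partial_if_i$ are bounded, and $x_i^ax_j^{a-1}|x_i-x_j|^{2\theta-1}$ is locally integrable on $[0,\infty)^2$, as polar coordinates show. We obtain
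$$\mathbb E\sum_iX_if_i(sX)\,\partial_i\phi(X)=\mathbb E\big[\phi(X)\big((1+s)D_s(X)-p\big)\big].$$
Taking $\phi=1$ gives the first identity, and the second follows. $\square$

**Lemma 5.** *There is a finite constant $R_\infty$ such that, as $\tau\to\infty$,*
$$L(\tau X)-p\ln(\tau/\alpha)\longrightarrow R_\infty+\sum_i\ln X_i\quad\text{in mean.}$$

**Proof.** Put $R(x)=L(x)-\sum_i\ln(1+x_i/\alpha)$. By (4) and (10), $R$ is nondecreasing in each coordinate on $[0,\infty)^p$, and $R(0)=0$. So for every $x\in\mathscr C$, the quantity $R(\tau x)$ increases to the same limit $R_\infty=\sup_{[0,\infty)^p}R$.

Lemma 4 gives $\mathbb EL(\tau X)=p\ln(1+\tau)$, whence
$$\mathbb ER(\tau X)=\sum_i\mathbb E\ln\frac{1+\tau}{1+\tau X_i/\alpha}\le\sum_i\mathbb E\,|\ln(X_i/\alpha)|<\infty.$$
By monotone convergence, $R_\infty$ is finite and $R(\tau X)\to R_\infty$ in mean. Finally,
$$L(\tau X)-p\ln(\tau/\alpha)=R(\tau X)+\sum_i\ln(X_i+\alpha/\tau),$$
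and the last sum converges in mean to $\sum_i\ln X_i$ by dominated convergence. $\square$

To finish the proof of the theorem, define
$$V_i(\alpha,x)=\int_0^\infty\frac{x_if_i(sx)}{1+s}\,ds.$$
This map is Borel, because $f_i$ is continuous in $(\alpha,x)$ by (9) and Lemma 2. Assertions (II) and (III) follow from (10) and the substitution $t=sx_i$. For $p=1$ we have $u_1[k]=1/(k+\alpha)$, which gives equality in (II).

By Lemma 4, $\mathbb E\sum_iV_i=\int_0^\infty p(1+s)^{-2}ds=p$. Integrate the second identity of that lemma over $0<s<\tau$. The right side becomes $\mathrm{Cov}(\phi(X),L(\tau X))$. Letting $\tau\to\infty$, with dominated convergence on the left and Lemma 5 on the right, we get
$$\mathbb E\sum_iV_i(\alpha,X)\,\partial_i\phi(X)=\mathrm{Cov}\Big(\phi(X),\sum_i\ln X_i\Big).$$
The densities $\pi_\alpha$ form an exponential family with sufficient statistic $\sum_i\ln x_i$, so this covariance is $\frac d{d\alpha}\mathbb E\phi(X^{(\alpha)})$. This proves (I). $\square$

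## Appendix B. Proof of Theorem 2

For (I), note that $x\mapsto x/(x+t)$ is operator monotone and concave. By (3), so is $x\mapsto x+\epsilon v_b(x)$ for every $\epsilon>0$, and this function maps $(0,\infty)$ into itself. By (6), $Q_c\circ N_b$ is the flow of the equation $x'(t)=v_t(x(t))$ from time $b$ to time $c$. Euler's scheme expresses this flow as a pointwise limit of compositions of such functions. Hence $Q_c\circ N_b$ is operator monotone and concave. The central limit theorem gives $(Q_c\circ N_b-c)/\sqrt c\to N_b$ pointwise as $c\to\infty$, so $N_b$ has the same properties.

For the other assertions, put
$$\omega_b(x)=\int_0^\infty\frac{x\,dt}{(x+t)(b+t)}=\frac{x\ln(x/b)}{x-b},\qquad\omega_b(b)=1.$$
By (4), $v_{b+1}\le\omega_b\le v_b$. Since $(x+t)(b+t)\ge(t+\sqrt{xb})^2$, we also have $\omega_b(x)\le\sqrt{x/b}$. For $t>1$, (6) now gives
$$0\le\partial_t\sqrt{Q_t(y)}\le\frac1{2\sqrt{t-1}}.$$
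Integrating from $b$ to $c$ proves (II).

For (III), fix $y$ and let $x(b)=r_b^{-1}(y)$. Implicit differentiation gives $x'(b)=\omega_b(x(b))$. This also holds for $y=0$, where $x(b)=b$. By (6),
$$\frac d{db}F_b(x(b))=F_b'\,(\omega_b-v_b)\le0,\qquad\frac d{db}F_{b+1}(x(b))=F_{b+1}'\,(\omega_b-v_{b+1})\ge0.$$
As $b\to\infty$ we have $(x(b)-b)/\sqrt b\to y$, so both $F_b(x(b))$ and $F_{b+1}(x(b))$ tend to $\Phi(y)$. Thus $F_{b+1}(x(b))\le\Phi(y)\le F_b(x(b))$, which is the first claim. The case $y=0$ gives the second. $\square$

## Appendix C. Proof of Theorem 3

Two published results will be used. The first is Ambrosio's superposition principle [1, Theorem 3.4], and the second is the FKG inequality in the form given in [13].

**Lemma 6.** *Let $\rho_t$, $t_0\le t\le t_1$, be a weakly continuous family of probability measures on $\mathbb R^p$. Suppose that $\partial_t\rho_t+\mathrm{div}(V\rho_t)=0$ in the sense of distributions, where $V$ is Borel and $\iint|V|\,d\rho_t\,dt<\infty$. Then there is a process $X(t)$ with absolutely continuous paths and marginal laws $\rho_t$ such that, almost surely, $X'(t)=V(t,X(t))$ for almost every $t$.*

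**Lemma 7.** *Suppose that a density $\pi$ on $(0,\infty)^p$ satisfies $\pi(x\vee y)\pi(x\wedge y)\ge\pi(x)\pi(y)$. Then a bounded nondecreasing function and an integrable nonincreasing function have nonpositive covariance under $\pi$.*

*The coupling for finite $\gamma$.* Set $V=0$ outside $\mathscr C$ and on the null set where it is infinite. By Theorem 1(I), Lemma 6 applies to $\pi_t$, $\alpha\le t\le\gamma$. The coordinates of the resulting process are nondecreasing, so they stay positive. By (6), almost surely and for almost every $t$,
$$\frac d{dt}F_t(X_i(t))=F_t'(X_i(t))\big[V_i(t,X(t))-v_t(X_i(t))\big]\ge0.$$
If $\alpha\ge\delta+1$, Theorem 1(III) shows in the same way that $F_{t-\delta}(X_i(t))$ is nonincreasing. We thus have a coupling under which, coordinatewise,
$$N_\alpha(X^{(\alpha)})\le N_\gamma(X^{(\gamma)}),\qquad\text{and}\qquad N_{\gamma-\delta}(X^{(\gamma)})\le N_{\alpha-\delta}(X^{(\alpha)})\ \text{ if }\alpha\ge\delta+1. \tag{12}$$
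This proves the first inequality in (I).

*The last inequality in (I), for all $\alpha>\delta$.* Let $H=Q_{\gamma-\delta}\circ N_{\alpha-\delta}$. Since $F'_{\gamma-\delta}(H)H'=F'_{\alpha-\delta}$, the likelihood ratio of $H^{-1}(X^{(\gamma)})$ to $X^{(\alpha)}$ is proportional to
$$\prod_{i<j}\Big[\frac{H(x_i)-H(x_j)}{x_i-x_j}\Big]^{2\theta}.$$
It is nonincreasing in each coordinate because $H$ is concave. The density $\pi_\alpha$ satisfies the hypothesis of Lemma 7, since it is a product of one-variable functions and of the factors $(x_i-x_j)_+^{2\theta}$, each log-concave in $x_i-x_j$. Hence $H^{-1}(X^{(\gamma)})\le_{\rm st}X^{(\alpha)}$. Applying $N_{\alpha-\delta}$ gives the claim.

*Passage to the limit.* Put $l=\gamma-\delta-1$ and suppose $l\ge1$. The density of $(X^{(\gamma)}-l)/\sqrt l$ is proportional to
$$\prod_{i<j}(y_i-y_j)_+^{2\theta}\prod_i(1+y_i/\sqrt l)_+^{\,l}\,e^{-\sqrt l\,y_i}.$$
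Each factor of the second product is at most $(1+|y_i|)e^{-|y_i|}$ and tends to $e^{-y_i^2/2}$ as $\gamma\to\infty$. By dominated convergence, $(X^{(\gamma)}-l)/\sqrt l$ converges in law to $Y$. By the central limit theorem, $N_\gamma(l+\sqrt l\,y)$ and $N_{\gamma-\delta}(l+\sqrt l\,y)$ tend to $y$ locally uniformly.

Therefore $N_\gamma(X^{(\gamma)})$ and $N_{\gamma-\delta}(X^{(\gamma)})$ both converge in law to $Y$, and their difference tends to zero in probability. The order $\le_{\rm st}$ is preserved under weak limits, which completes (I).

If $\alpha\ge\delta+1$, the pairs $(X^{(\alpha)},N_\gamma(X^{(\gamma)}))$ in (12) are tight. Any subsequential limit in law is a coupling with $N_\alpha(X^{(\alpha)})\le Y\le N_{\alpha-\delta}(X^{(\alpha)})$. This is (II).

*Optimality.* The "if" parts of (III) follow from (I), since $Q_b$ increases with $b$. For the converses, restrict all coordinates but one to $(1,2)$ in the density $\pi_\alpha$. This gives a constant $c>0$ with
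$$\Pr\{X_1^{(\alpha)}>x\}\ge c\,x^{\alpha+\delta-1}e^{-x}\ \text{ for large }x,\qquad\Pr\{X_p^{(\alpha)}<x\}\ge c\,x^{\alpha-\delta}\ \text{ for small }x.$$
On the Gaussian side, the bound $|y_1-y_j|\le(1+|y_1|)(1+|y_j|)$ yields, as $y\to\infty$,
$$\Pr\{Y_1>y\}=\Pr\{Y_p<-y\}=O\big(y^{2\delta}\Phi(-y)\big)=O\big(\Phi(-y)\,|\ln\Phi(-y)|^\delta\big).$$
Substituting $y=\pm N_b(x)$, we obtain
$$\Pr\{Q_b(Y_1)>x\}=O(x^{b+\delta-1}e^{-x})\ \text{ as }x\to\infty,\qquad\Pr\{Q_b(Y_p)<x\}=O(x^b|\ln x|^\delta)\ \text{ as }x\to0.$$
So $X^{(\alpha)}\le_{\rm st}Q_b(Y)$ forces $b\ge\alpha$, and $Q_b(Y)\le_{\rm st}X^{(\alpha)}$ forces $b\le\alpha-\delta$. $\square$

## Appendix D. Proof of Theorem 5

For each $i$,
$$\Pr\{X_i^{(m)}>m\}=\Pr\{N_m(X_i^{(m)})>N_m(m)\}.$$
By Theorem 3 and its proof, $N_m(X_i^{(m)})$ increases stochastically and converges in law to $Y_i$. By Theorem 2(III), the threshold $N_m(m)$ decreases to $0$. The probability is therefore nondecreasing in $m$, with limit $\Pr\{Y_i>0\}$. The case $i=p$ is $c^+(m)$ and the case $i=1$ is $1-c^-(m)$. Since $G$ and $-G$ have the same law, (I) follows.

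By (7) and its equality case, the optimal constants are $\sup_{m>\delta}c^+(m)$ and $\sup_{m>\delta}c^-(m)$. By (I), the first is $\kappa_p$ and the second is $\lim_{m\downarrow\delta}c^-(m)$. The Laplace transform of $W_m$ at $A\succeq0$ is $|I+A|^{-m}$, so $W_m$ converges in law to $\frac12ZZ^\top$ as $m\downarrow\delta$. As $\|Z\|$ has no atoms, the limit is $\kappa_p'$. This proves (II).

Finally, $r_b(x)\le(x-b)/\sqrt b$ for $x\ge b$. Theorem 2(III) then gives $N_{m-\delta}(m)\le r_{m-\delta-1}(m)\le\varepsilon$. Since $Y\le_{\rm st}N_{m-\delta}(X^{(m)})$, we get $c^+(m)\ge\Pr\{Y_p>\varepsilon\}$ and $c^-(m)\le\Pr\{Y_1<\varepsilon\}$. Together with (I), this proves (III). $\square$
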